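# Alphabet Size Thresholds for Efficient Learning of Unions of Regular Pattern Languages

Claude

*Autonomous unpublished manuscript*

**SUMMARY** A *regular pattern* is a string of constants and pairwise different variables, each variable standing for an arbitrary non-empty string. Let $\mathcal{RP}^k$ be the class of sets of at most $k$ regular patterns over an alphabet of size $\sigma$. The known efficient algorithms for learning $\mathcal{RP}^k$ from positive data rely on compactness with respect to containment, which for $k\ge3$ holds exactly when $\sigma\ge 2k-1$. We determine, up to additive constants, how large the alphabet must be for efficient learning itself. The answer depends on the learning model. First, $\mathcal{RP}^k$ is identifiable in polynomial time and data if $\sigma\ge k+2$, although compactness may fail there, while every learner needs exponentially many examples if $2\le\sigma\le k-4$. Second, unless P = NP, there is no consistent and conservative polynomial-time learner with hypotheses in $\mathcal{RP}^k$ if $20\le\sigma\le 2k-16$ or $2\le\sigma\le k-16$. The two thresholds are therefore $k+O(1)$ and $2k+O(1)$. For regular patterns without adjacent variables, both are $k+O(1)$.

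**key words:** *Regular Pattern Language, Inductive Inference from Positive Data, Compactness, Tell-tale, Minimal Language Problem*

## 1. Introduction

Patterns, introduced by Angluin [1], describe sets of strings by constants and variables. A pattern is *regular* if no variable is repeated in it [3]. Its language $L(p)$ consists of the results of substituting non-empty constant strings for the variables. For example, $L(xaby)$ is the set of strings in which $ab$ occurs with at least one symbol on each side. A set $P$ of patterns describes the union $L(P)$ of the languages of its members. We write $\mathcal{RP}^k$ for the class of non-empty sets of at most $k$ regular patterns, and $\sigma$ for the number of constant symbols.

By a theorem of Wright [4], these unions can be learned from positive data over every alphabet. Efficient learning has been obtained through *compactness*, the property that $L(p)\subseteq L(Q)$ with $Q\in\mathcal{RP}^k$ forces $L(p)\subseteq L(q)$ for a single $q\in Q$. Arimura et al. [5] gave a polynomial-time learner under this assumption. Sato et al. [6] found that, for $k\ge3$, compactness holds exactly when $\sigma\ge2k-1$. Taketa et al. [7] repaired their proof. They also showed that the bound becomes $\sigma\ge k+2$ for the subclass $\mathit{NAV}\mathcal{RP}^k$, in which no two variables are adjacent.

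These results say when one method applies. They leave open whether efficient learning needs a large alphabet at all. To our knowledge, neither an efficient learner nor a lower bound was known for $k\ge3$ and $2\le\sigma<2k-1$.

In this paper, we answer this question up to additive constants in two standard models. One is *identification in polynomial time and data*, the positive-data version of the model of de la Higuera [8]. The other is *polynomial-time inference* by a consistent and conservative learner, the model of [1], [5], [6]. Table 1 lists the results. In the first model compactness is unnecessary, and about half as many symbols suffice. In the second model the compactness bound is optimal up to an additive constant, whatever algorithm is used. Over the binary alphabet, six patterns already require exponentially many examples.

**Table 1** Efficient learnability for fixed $k\ge3$ and $\sigma\ge2$. The negative entries of the last column assume P ≠ NP.

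| Class | Polynomial time and data | Polynomial-time inference |
|---|---|---|
| $\mathcal{RP}^k$ | yes if $\sigma\ge k+2$ (Theorem 2) | yes if $\sigma\ge2k-1$ [5]–[7] |
| | no if $\sigma\le k-4$ (Theorem 3) | no if $20\le\sigma\le2k-16$ or $\sigma\le k-16$ (Theorem 4) |
| $\mathit{NAV}\mathcal{RP}^k$ | yes if $\sigma\ge k+2$ (Theorem 2) | yes if $\sigma\ge k+2$ (Theorem 5, from [5], [7]) |
| | no if $\sigma\le k-4$ (Theorem 3) | no if $\sigma\le k-16$ (Theorem 4) |

Uemura and Sato [9] studied compactness and learning for erasing regular patterns. Ng and Shinohara [10] proposed to learn unions by choosing a hypothesis with few short strings, and our learner has a similar preference. Mousawi and Zilles [11] studied small positive samples for single relational patterns. With negative examples, finding even one consistent regular pattern is NP-hard [12], but this does not give a lower bound for positive data.

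We use several earlier ideas. Lemma 2 is a positional form of Lemma 9 of [6], and the strings $W_i$ of Sect. 5 come from Example 1 of [6]. Lemma 4 is a special case of Lemma 11 of [7], for which we give a short proof. The sample of Lemma 6 is modeled on the test sets of Karhumäki et al. [13]. Expressing a coloring as a cover by subcubes goes back to Pitt and Valiant [14].

Sect. 2 fixes the notation and the learning models. Sect. 3 gives the learning algorithm, and Sect. 4 the lower bound on the number of examples. Sect. 5 proves the hardness of polynomial-time inference. Sect. 6 completes the results for patterns without adjacent variables.

## 2. Preliminaries

### 2.1 Basic Definitions and Notations

Let $\Sigma$ be a finite alphabet containing the *bits* $0$ and $1$, and let $\sigma=\sharp\Sigma$. Both $\Sigma$ and $k$ are fixed, and all polynomials may depend on them. We write $w[i]$ for the $i$th symbol of a string $w$, and $w[i..j]$ for the factor from position $i$ to position $j$. The *interior* of $w$ is $w[2..|w|-1]$. The total length of a finite set $S$ of strings is $\|S\|$.

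Since the names of variables do not matter, a regular pattern is written as a non-empty string over $\Sigma\cup\{\diamond\}$, where every $\diamond$ is a different variable. Thus $w\in L(\diamond u\diamond)$ if and only if $u$ occurs in the interior of $w$. A *block* of a pattern is a maximal non-empty run of constants. A pattern is *NAV* if it does not contain $\diamond\diamond$.

We write $p\preceq q$ if $p$ results from $q$ by substituting non-empty patterns for variables. This implies $L(p)\subseteq L(q)$. For $c\in\Sigma$, let $p\{c\}$ be the result of replacing every variable of $p$ by $c$. A symbol that is absent from $q$ can only be produced by a variable of $q$. Hence

$$p\{c\}\in L(q)\text{ and }c\text{ does not occur in }q\quad\Longrightarrow\quad p\preceq q. \tag{1}$$

As in [6], $S_2(P)$ is the set of strings obtained from members of $P$ by substituting strings of length one or two.

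The usual string-matching construction gives a deterministic finite automaton (DFA) for $L(p)$ with at most $|p|+2$ states. It remembers the longest prefix of $p$ that generates the input read so far, if there is one. Consequently, a DFA for a Boolean combination of a bounded number of regular pattern languages can be built in polynomial time.

A finite set $S\subseteq L$ is a *characteristic set* of a language $L\subseteq\Sigma^+$ if $S\subseteq L(Q)$ implies $L\subseteq L(Q)$ for all $Q\in\mathcal{RP}^k$. The next lemma is a quantitative form of Theorem 8 of [6].

**Lemma 1:** There is a polynomial $\Lambda$ with the following property. If $L$ has a DFA with $s$ states, then the strings of $L$ shorter than $\Lambda(s)$ form a characteristic set of $L$.

**Proof.** Put $s_0=s$, $s_{i+1}=s_i(s_i+1)$ and $\Lambda(s)=s_k$. Suppose that $L\not\subseteq L(Q)$. Starting from $Q_0=\emptyset$, we construct subsets $Q_i\subseteq Q$ of size $i$ such that $L\setminus L(Q_i)$ has a DFA with at most $s_i$ states. This language is non-empty, so it contains a string $w$ with $|w|<s_i$. If $w\notin L(Q)$, we are done. Otherwise $w\in L(q)$ for some $q\in Q\setminus Q_i$. Then $|q|+2\le s_i+1$, and we put $Q_{i+1}=Q_i\cup\{q\}$. The process stops with $i\le k$. □

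### 2.2 Learning from Positive Data

Let $\mathcal C$ be $\mathcal{RP}^k$ or $\mathit{NAV}\mathcal{RP}^k$.

**Definition 1:** The class $\mathcal C$ is *identifiable in polynomial time and data* if there is a polynomial-time algorithm $A$, mapping finite sets of strings to members of $\mathcal C$, such that:

(i) $S\subseteq L(A(S))$ for every $S$;

(ii) every $P\in\mathcal C$ has a sample $D(P)\subseteq L(P)$, with $\|D(P)\|$ polynomial in $\|P\|$, such that $D(P)\subseteq S\subseteq L(P)$ implies $L(A(S))=L(P)$.

**Definition 2:** The class $\mathcal C$ is *polynomial-time inferable* if some algorithm behaves as follows on every enumeration of every language $L(P)$ with $P\in\mathcal C$. After each example it outputs a hypothesis in $\mathcal C$, in time polynomial in the total length of the examples so far. The hypothesis generates all these examples (*consistency*). It is changed only if it fails to generate the new example (*conservativeness*). The hypotheses converge to a description of $L(P)$.

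A *tell-tale* [2] of $L(P)$ in $\mathcal C$ is a finite set $S\subseteq L(P)$ such that no $Q\in\mathcal C$ satisfies $S\subseteq L(Q)\subsetneq L(P)$. The *minimal language problem* (MINL) for $\mathcal C$ asks, given $S$, for some $P\in\mathcal C$ such that $S$ is a tell-tale of $L(P)$.

**Theorem 1** (Arimura et al. [5], Sato et al. [6], Taketa et al. [7]):

(i) If $k\ge3$ and $\sigma\ge2k-1$, then $\mathcal{RP}^k$ has compactness and is polynomial-time inferable.

(ii) Let $k\ge2$, $\sigma\ge k+2$ and $P,Q\in\mathit{NAV}\mathcal{RP}^k$. If $L(Q)\subseteq L(P)$, then every $q\in Q$ satisfies $q\preceq p$ for some $p\in P$ (Theorem 7 of [7]).

Among our proofs, only that of Theorem 5 uses this theorem.

### 2.3 Matchings

A *matching* of a pattern $q$ to a string $w$ is a non-decreasing surjection $f$ from the positions of $w$ to the positions of $q$ with the following property: if $q[r]$ is a constant, then $f^{-1}(r)$ is a single position $t$, and $w[t]=q[r]$. A matching exists if and only if $w\in L(q)$. Note that $f(t+1)-f(t)\in\{0,1\}$.

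We say that $r$ *covers* the positions in $f^{-1}(r)$, and call $r$ a variable if $q[r]=\diamond$. A matching is *loose* if some variable covers at least three positions. For strings $u,v$ of the same length, let $u\bowtie_t v=u[1..t]\,v[t+1..|v|]$.

**Lemma 2:** Let $f$ and $g$ be matchings of $q$ to $u$ and $v$, where $|u|=|v|$, and let $t$ be a position.

(a) If $f(t)=g(t)$, then $u\bowtie_tv\in L(q)$.

(b) If $s\le t\le s'$ and $f(s)=g(s')$ is a variable, then $q$ has a matching to $u\bowtie_tv$ in which this variable covers $[s,s']$.

(c) If the interval $[g(t),f(t)]$ contains a variable, then $q$ has a matching to $u\bowtie_tv$ in which this variable covers at least $f(t)-g(t)+1$ positions.

**Proof.** For (a), use $f$ up to $t$ and $g$ afterwards. For (b), use $f$ before $s$, the variable on $[s,s']$, and $g$ after $s'$. For (c), let $r$ be the variable. We have $f(s)=r$ for some $s\le t-(f(t)-r)$, and $g(s')=r$ for some $s'\ge t+(r-g(t))$. Now apply (b). □

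**Lemma 3:** Let $u=\alpha Y\gamma$ and $v=\alpha'Y\gamma'$ belong to $L(q)$, where $|\alpha|=|\alpha'|$ and $|\gamma|=|\gamma'|$. Suppose that the non-empty string $Y$ occurs only once in $u$. Then $\alpha Y\gamma'\in L(q)$ or $\alpha'Y\gamma\in L(q)$.

**Proof.** Let $f,g$ be matchings to $u,v$, and let $[t_0,t_1]$ be the positions of $Y$. Suppose that the conclusion fails. By Lemma 2(a), $f-g$ has no zero on $[t_0,t_1]$, so its sign is constant there. By Lemma 2(c), for every $t\in[t_0,t_1]$, the closed interval between $f(t)$ and $g(t)$ contains no variable. The union of these intervals is therefore a constant factor of $q$. This factor is longer than $Y$, begins and ends with $Y$, and occurs in $u$. This is a contradiction. □

## 3. Polynomial Time and Data without Compactness

We construct a small sample that makes $L(P)$ the least consistent language in a fixed linear order. Lemma 4 handles the strings whose membership follows from that of shorter strings. Lemma 5 handles the others.

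### 3.1 Two Adjacent Positions

**Lemma 4** (cf. Taketa et al. (Lemma 11, [7])): Let $\sigma\ge k+2$, $Q\in\mathcal{RP}^k$ and $\alpha,\gamma\in\Sigma^*$. If $\alpha\Sigma^2\gamma\subseteq L(Q)$, then $\alpha\Sigma^3\gamma\subseteq L(Q)$.

**Proof.** Put $t=|\alpha|+1$, and consider all matchings of members of $Q$ to strings $\alpha ab\gamma$ with $a,b\in\Sigma$. If one of them covers both $t$ and $t+1$ by variables, the conclusion is immediate. Suppose that none does.

*Claim.* For every $q\in Q$ there are $c_q,d_q\in\Sigma$ such that $\alpha ab\gamma\in L(q)$ implies $a=c_q$, or $b=d_q$, or $ab=d_qc_q$.

*Proof of Claim.* We may assume that $q$ generates some string $\alpha ab\gamma$. In each matching $f$ of $q$ to such a string, exactly one block $B(f)$ meets $\{t,t+1\}$. Suppose that $B(g)$ lies to the left of $B(f)$ in $q$, and take a variable $r$ between them. Then $f(s)=r=g(s')$ for some $s\le t$ and $s'\ge t+1$, and Lemma 2(b) contradicts our supposition. So all these matchings use the same block $B$.

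Let $i(f)$ be the number of symbols of $B$ that $f$ places at positions at most $t$. Let $i^-$ and $i^+$ be its least and greatest values. Put $c_q=B[i^+]$ and $d_q=B[i^-+1]$, choosing arbitrarily when the index is out of range.

Let $f$ be a matching to $\alpha ab\gamma$, and let $i=i(f)$. If $i\in\{i^-,i^+\}$, then $a=c_q$ or $b=d_q$. Otherwise, let $\alpha'$ be the suffix of $\alpha$ of length $i-i^--1$, and $\gamma'$ the prefix of $\gamma$ of length $i^+-i-1$. The factor $B[i^-+1..i^+]$ equals $\alpha'ab\gamma'$. The two extreme matchings show that it begins with $d_q\gamma'$ and ends with $\alpha'c_q$. Comparing lengths, we obtain

$$\alpha'ab\gamma'=d_q\gamma'\alpha'c_q .$$

Counting the occurrences of each symbol gives $ab\in\{c_qd_q,d_qc_q\}$. (*End of Proof of Claim*)

Choose $a$ different from every $c_q$. By the claim, each $q$ generates $\alpha ab\gamma$ for at most one $b\ne a$: this is $d_q$ if $a\ne d_q$, and $c_q$ if $a=d_q$. Since $\sigma-1>k$, some $\alpha ab\gamma$ is outside $L(Q)$, a contradiction. □

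### 3.2 Seven Independent Changes

**Lemma 5:** Let $X_1,\dots,X_7$ be non-empty intervals of positions of a string $w$, from left to right, with a position $t_i$ strictly between $X_i$ and $X_{i+1}$ for each $i<7$. Let $w_i$ be a string of length $|w|$ that agrees with $w$ outside $X_i$. Let $w_{ij}$ result from making the changes of both $w_i$ and $w_j$. Suppose that $q$ generates every $w_i$ and has no loose matching to any $w_i$ or $w_{ij}$. Then $w\in L(q)$.

**Proof.** Suppose that $w\notin L(q)$, and let $f_i$ be a matching to $w_i$. For $i<j$, let $I_{ij}$ be the interval strictly between $X_i$ and $X_j$. For $t\in I_{ij}$ we have $w_j\bowtie_tw_i=w$ and $w_i\bowtie_tw_j=w_{ij}$. This gives three facts.

- (F1) $f_i(t)\ne f_j(t)$ for $t\in I_{ij}$, by Lemma 2(a).
- (F2) If $t\in I_{ij}$ and $f_i(t)$ or $f_j(t)$ is a variable, then $f_i(t)=f_j(t)+1$. Indeed, by Lemma 2(c), $f_j(t)>f_i(t)$ would give $w\in L(q)$, and $f_i(t)\ge f_j(t)+2$ would give a loose matching to $w_{ij}$.
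- (F3) $f_i$ increases at every step inside $I_{ij}$. Indeed, let $f_i(t)=f_i(t+1)=r$ with $t,t+1\in I_{ij}$. Then $f_j(t+1)=r-1$ by (F2), so $f_j(s')=r$ for some $s'\ge t+2$. Lemma 2(b) gives a loose matching to $w_{ij}$.

*Case 1: $f_7(t)$ is a variable for some $t\in I_{37}$.* By (F2), $f_1(t)=f_2(t)=f_3(t)$. Go leftwards from $t$ and apply (F3) to $I_{17}$ and $I_{27}$. We obtain $f_1(t_2)=f_2(t_2)$, and $f_3\ge f_1$ on $I_{13}$. By (F2) for the pair $(1,3)$, all values of $f_1$ on $[t_1,t_2]\subseteq I_{13}$ are constants. A constant covers exactly one position in every matching. So $f_1(t_2)=f_2(t_2)$ implies $f_1(t_1)=f_2(t_1)$, contrary to (F1).

*Case 2: $f_7$ maps $I_{37}$ into one block $B$.* For $4\le j\le7$, let $s_j$ be the number of positions before $B$ under $f_j$. We show that these four numbers differ by at most one. If $B$ is a prefix of $q$, they are all zero. Otherwise each $f_j(s_j)$ is the variable preceding $B$. Let $s_i$ be the least of the numbers, so that $s_i\le s_7<t_3$. If $s_j\ge s_i+2$, then Lemma 2(b) gives a loose matching to $w_i\bowtie_{s_i}w_j=w_j$, which is excluded.

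Under $f_7$, the block $B$ covers $[t_3,t_6]$. Hence it covers $t_4$ and $t_5$ under each of $f_4,f_5,f_6$. Two of these, say $f_i$ and $f_j$ with $i<j$, place $B$ identically. Then $f_i(t_i)=f_j(t_i)$, contrary to (F1). □

### 3.3 The Learning Algorithm

**Lemma 6:** Let $\sigma\ge k+2$. Every $P\in\mathcal{RP}^k$ has a set $C(P)\subseteq S_2(P)$, of total length polynomial in $\|P\|$, with the following property. Let $Q\in\mathcal{RP}^k$ satisfy $C(P)\subseteq L(Q)$, and suppose that $L(P)$ and $L(Q)$ contain the same strings of length less than $\ell$. Then $L(P)\cap\Sigma^\ell\subseteq L(Q)$.

**Proof.** Let $n=\|P\|$. Call $w\in L(P)$ *reducible* if $w=\alpha\beta\gamma$ with $|\beta|=3$ and $\alpha\Sigma^2\gamma\subseteq L(P)$. Call the other strings of $L(P)$ *irreducible*. A string to which a member of $P$ has a loose matching is reducible. So the irreducible strings lie in $S_2(P)$ and have length at most $2n$.

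Take DFAs of polynomial size for $L(P)$ and for its reversal. For a string $w$, let $a_t$ be the state of the first after $w[1..t]$. Let $b_t$ be the state of the second after reading $w[t+1..|w|]$ from right to left. Whether the factor $w[t-2..t]$ witnesses reducibility depends only on $(a_{t-3},b_t)$. Hence the irreducible strings are accepted by a nondeterministic automaton $\mathcal N$ of polynomial size. It stores $(a_{t-3},\dots,a_t,b_t)$, guesses the states $b_t$, and verifies the guesses as it reads.

For states $z,z'$ of $\mathcal N$ and $0\le j\le2n$, call the lexicographically least string of length $j$ leading from $z$ to $z'$, if it exists, *canonical* for $(z,z')$. There are polynomially many canonical strings. Let $C(P)$ be the set of irreducible strings that are concatenations of at most $18k+1$ pieces, each a canonical string or a single symbol. Its total length is polynomial in $n$.

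Suppose that the property fails. Let $w$ be the lexicographically least string of length $\ell$ in $L(P)\setminus L(Q)$. If $w=\alpha\beta\gamma$ were reducible, the strings of $\alpha\Sigma^2\gamma$, having length $\ell-1$, would belong to $L(Q)$. Lemma 4 would then give $w\in L(Q)$. So $w$ is irreducible. Fix an accepting run of $\mathcal N$ on $w$.

Starting at the left end, cut off the shortest factor that is not canonical for the states of the run at its two ends. Skip one symbol, and repeat as long as possible. Each factor cut off is a canonical string followed by one symbol, and the final remainder is canonical or empty. Since $w\notin C(P)$, at least $6k+1$ factors are cut off.

Replacing any of these factors by the canonical strings with the same lengths and end states gives a string accepted by $\mathcal N$. Let $w_i$ result from replacing the $i$th factor, and $w_{ij}$ from replacing the $i$th and the $j$th. All these strings are irreducible. Each $w_i$ is lexicographically smaller than $w$, so it lies in $L(Q)$. Hence some $q\in Q$ generates seven of the strings $w_i$.

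A loose matching of $q$ to some $w_i$ or $w_{ij}$ would factor that string as $\alpha\beta\gamma$ with $|\beta|=3$ and $\alpha\Sigma^2\gamma\subseteq L(Q)$. These shorter strings would belong to $L(P)$, contrary to irreducibility. Thus Lemma 5 gives $w\in L(q)$, a contradiction. □

From Lemma 6, we obtain the first main theorem.

**Theorem 2:** Let $k\ge1$ and $\sigma\ge k+2$. Then $\mathcal{RP}^k$ and $\mathit{NAV}\mathcal{RP}^k$ are identifiable in polynomial time and data.

**Proof.** Order strings by length and then lexicographically. For distinct languages, write $L<L'$ if the first string of their symmetric difference belongs to $L'$. This is a linear order. For unions of at most $k$ regular patterns it is decidable in polynomial time, using a DFA for the symmetric difference. By Lemma 6, $L(P)$ is the least such union containing $C(P)$.

For strings $u,v$ of equal length, let $u\sqcup v$ be the pattern with their common symbol where they agree and $\diamond$ elsewhere. On input $S$, the *candidates* are $\diamond$ and the patterns $u\sqcup v$ with $u,v\in S$ and $|u|=|v|$. The algorithm lists all sets of at most $k$ candidates that belong to the class and generate $S$. It outputs one whose language is least, breaking ties by total length and then lexicographically. This takes polynomial time, and the list always contains $\{\diamond\}$.

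Let $D(P)=C(P)\cup\{p\{0\},p\{1\}\mid p\in P\}$, and suppose that $D(P)\subseteq S\subseteq L(P)$. Since $p=p\{0\}\sqcup p\{1\}$, the set $P$ is on the list. Every language on the list contains $C(P)$. Hence the output generates exactly $L(P)$. □

## 4. An Exponential Lower Bound on the Number of Examples

Let $R$ consist of the $\sigma+3$ patterns $\diamond u\diamond$ with

$$u\in\{1001,\ 10001,\ 00000,\ 00100,\ 001100\}\cup(\Sigma\setminus\{0,1\}).$$

For $n\ge1$ and $c=c_1\cdots c_n\in\{0,1\}^n$, define

$$p_n=10000\,\diamond\,(00\,\diamond)^{n-1}\,00001,$$

$$q_c=10000\ \diamond c_1\diamond\ 00\ \diamond c_2\diamond\ 00\ \cdots\ 00\ \diamond c_n\diamond\ 00001 .$$

Put $P_n=R\cup\{p_n\}$ and $Q_c=R\cup\{q_c\}$. Each consists of $\sigma+4$ NAV patterns. Since $q_c\preceq p_n$, we have $L(Q_c)\subseteq L(P_n)$.

**Lemma 7:** The sets $L(P_n)\setminus L(Q_c)$, for $c\in\{0,1\}^n$, are pairwise disjoint. If $c$ does not contain $11$, then $L(P_n)\setminus L(Q_c)\neq\emptyset$.

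**Proof.** Let $w\in L(p_n)\setminus L(R)$. It is a bit string, and each maximal run of zeros in it has length one or four. Hence

$$w=1\,0^4\,m_1\,0^4\,m_2\cdots0^4\,m_N\,0^4\,1,$$

where each $m_i$ begins and ends with $1$ and does not contain $00$. As $00100$ and $001100$ are excluded, $|m_i|\ge3$. A run $0^4$ cannot hold two blocks $00$ with a variable between them. So the $n-1$ blocks $00$ of $p_n$ lie in different inner runs, and $N\ge n$.

Suppose that $c_j=m_j[2]$ for some $j\le n$. Place the $i$th block $00$ of $q_c$ in the run following $m_i$. Use the last two zeros of the run if $i<j$, and the first two if $i\ge j$. The factor left for $\diamond c_i\diamond$ is $m_i00$ if $i<j$. It begins with $m_j$ if $i=j$, and with $00m_i$ if $i>j$. In each case its interior contains $c_i$, so $w\in L(q_c)$. Thus $w\notin L(q_c)$ determines every bit of $c$, which proves disjointness.

Now let $c$ avoid $11$. Take the string $w$ above with $N=n$ and $m_i=1\bar c_i1$, where $\bar c_i=1-c_i$. It lies in $L(p_n)\setminus L(R)$. Suppose that $q_c$ has a matching to $w$. The $i$th block $00$ must lie in the $i$th inner run. Let $e_i\in\{0,1,2\}$ be the number of zeros of this run that precede the block, and put $e_0=2$ and $e_n=0$. Then $c_i$ occurs in the interior of

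$$0^{2-e_{i-1}}\,1\bar c_i1\,0^{e_i}.$$

If $c_i=0$ and $e_{i-1}\ge1$, this forces $e_i=2$. If $c_i=1$ and $e_{i-1}=2$, it forces $e_i\ge1$. Since $c$ avoids $11$, induction gives $e_i\ge1$ for all $i$. This contradicts $e_n=0$. □

**Theorem 3:** Let $2\le\sigma\le k-4$, and let $\mathcal C$ be $\mathcal{RP}^k$ or $\mathit{NAV}\mathcal{RP}^k$. Then $P_n\in\mathcal C$, $\|P_n\|=O(n)$, and every tell-tale of $L(P_n)$ in $\mathcal C$ has at least $2^{n/2}$ elements. Consequently, $\mathcal C$ is not identifiable with polynomial data, even with unlimited time and arbitrary hypotheses.

**Proof.** At least $2^{n/2}$ strings $c\in\{0,1\}^n$ avoid $11$. A tell-tale must meet each of the corresponding disjoint sets of Lemma 7.

It remains to see that a sample $D(P)$ as in Definition 1(ii) is a tell-tale. If $D(P)\subseteq L(Q)\subseteq L(P)$, then the hypothesis for $D(P)\cup D(Q)$ describes both $L(P)$ and $L(Q)$. So these languages are equal. □

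## 5. Hardness of Polynomial-Time Inference

From a graph $G$ we construct a language $L_G$ that is a union of at most $k$ regular pattern languages if and only if $G$ is 3-colorable. We also construct a characteristic set of $L_G$ in polynomial time. On this set, a consistent and conservative learner must describe $L_G$ whenever that is possible.

### 5.1 Patterns Independent of the Graph

We treat two cases together.

- **(A)** $\sigma\le k-16$, and $\mathcal C$ is $\mathcal{RP}^k$ or $\mathit{NAV}\mathcal{RP}^k$. Put $h=0$ and $m=3$.
- **(B)** $20\le\sigma\le2k-16$, $k\le\sigma+15$, and $\mathcal C=\mathcal{RP}^k$. Put $h=\lfloor\sigma/2\rfloor-1$, $m=1$ and $\lambda=\max\{0,k-\sigma+2\}$.

In case (B) we have $\lambda\le17<\sigma$ and

$$\lceil\sigma/2\rceil+8\le k-\lambda\le\sigma-2. \tag{2}$$

Write $\Sigma$ as a disjoint union $\{0,1\}\cup\{a_1,b_1,\dots,a_h,b_h\}\cup\Sigma'$. Define

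$$W_0=01,\qquad W_i=W_{i-1}b_ia_iW_{i-1},\qquad W=W_h .$$

For a non-empty bit string $d=d_1\cdots d_j$, let

$$\langle d\rangle=d_1Wd_2W\cdots Wd_j,\qquad \varphi(d)=1\,W\langle d\rangle W\,0 .$$

We use the following properties.

- (W1) $W$ occurs in $\varphi(d)$ only at the displayed places. For $h=0$ this is seen directly, and for $h\ge1$ it holds because $b_h$ occurs exactly once in $W$. Hence, for a bit string $u$ with $|u|\ge2$, the occurrences of $\langle u\rangle$ in the interior of $\varphi(d)$ correspond to those of $u$ in $d$.
- (W2) Each bit $b$ of $d$ gives one occurrence of $bb$ in the interior of $\varphi(d)$, and there are no other occurrences of $00$ or $11$. This holds because $W$ begins with $0$, ends with $1$, and contains neither $00$ nor $11$. Two occurrences of the same string $bb$ are separated by at least one symbol.
- (W3) Both $Wa_iW$ and $Wb_iW$ contain $a_iW_{i-1}b_i$, because $W$ begins and ends with $W_i$. The string $\varphi(d)$ does not contain it. There every $a_i$ is followed by $W_{i-1}$ and then by a bit or by some $b_j$ with $j>i$.

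Let $R_0$ consist of the following NAV patterns:

1. $\diamond c\diamond$ for $c\in\Sigma'$, and $\diamond a_iW_{i-1}b_i\diamond$ for $1\le i\le h$;
2. $\diamond\langle0100\rangle\diamond$, $\diamond\langle111\rangle\diamond$ and $(\diamond\langle11\rangle)^{25}\diamond$;
3. in case (A), $\diamond u\diamond$ for $u\in\{000,111,1100,0101\}$;
4. in case (B), any $\lambda$ different constant patterns of length one.

Thus $\sharp R_0=\sigma+5$ in case (A), and $\sharp R_0=\lceil\sigma/2\rceil+2+\lambda$ in case (B).

Let $\rho\le\sharp R_0$ be the least cardinality of a set $Q\in\mathcal C$ with $L(Q)=L(R_0)$. Put $\kappa=k-\rho-2$ in case (A), and $\kappa=k-\rho-3$ in case (B). By the assumption of (A) and by (2), we have $\kappa\ge3m$ in both cases. All these objects are constants of the reduction.

### 5.2 Encoding a Graph

Deciding 3-colorability is NP-complete for graphs of maximum degree at most four [15]. Let $G$ be such a graph. Let $H$ be the disjoint union of $m$ copies of $G$ and $\kappa-3m$ further isolated vertices. Each copy, and each further vertex, is a *part* of $H$. Number the vertices $0,\dots,n-1$, and number the parts from $0$. By adding isolated vertices to $G$, we may assume that $n$ exceeds any given constant.

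Two vertices *conflict* if they are adjacent or lie in different parts. The least number of conflict-free sets covering the vertices of $H$ is

$$\kappa+m(\chi(G)-3), \tag{3}$$

where $\chi(G)$ is the chromatic number.

Greedily color the edges of $H$ with the seven colors $4,\dots,10$, so that edges with a common end receive different colors. Give each vertex $v$ labels $y_0(v),\dots,y_{12}(v)\in\{0,\dots,n-1\}$ as follows.

- $y_0(v)=y_2(v)=y_{12}(v)=0$ and $y_3(v)=y_{11}(v)=v$.
- $y_1(v)$ is the number of the part of $v$.
- For $4\le i\le10$, $y_i(v)=\min\{u,v\}$ if $uv$ is an edge of color $i$, and $y_i(v)=v$ if $v$ has no such edge.

For $3\le i\le11$, different vertices have the same label $y_i$ exactly when they are joined by an edge of color $i$. Define $x(v)\in\mathbb Z^{12}$ by

$$x_i(v)=n^iy_i(v)-n^{i-1}y_{i-1}(v)\qquad(1\le i\le12).$$

The first $i$ coordinates of $x(v)$ have sum $n^iy_i(v)$. Put $M=n^{12}$. Call $x\in\mathbb Z^{12}$ *balanced* if its coordinates have sum zero and absolute values less than $M$. Every $x(v)$ is balanced.

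**Lemma 8:**

(a) Let $U$ be conflict-free. If $x$ is balanced and $x_i\in\{x_i(v)\mid v\in U\}$ for every $i$, then $x=x(v)$ for some $v\in U$.

(b) If $u$ and $v$ conflict, there is an $i$ such that exchanging the coordinates after the $i$th between $x(u)$ and $x(v)$ gives two balanced vectors, neither of which is the vector of a vertex.

**Proof.** (a) Write $x_i=x_i(v_i)$ with $v_i\in U$. Since $x$ is balanced,

$$\sum_{i=1}^{11}n^iy_i(v_i)=\sum_{i=1}^{11}n^iy_i(v_{i+1}).$$

Uniqueness of expansions in base $n$ gives $y_i(v_i)=y_i(v_{i+1})$. As $U$ contains no edge, $v_3=\cdots=v_{12}$. The first two coordinates depend only on the part, which is common to all of $U$. So $x=x(v_3)$.

(b) Take $i=2$ if the parts differ, and otherwise let $i$ be the color of $uv$. Then $y_i(u)=y_i(v)$, so both new vectors are balanced. Consider the one that begins like $x(u)$. Its eleventh partial sum shows that it can only be the vector of $v$. But it differs from $x(v)$ in the first partial sum if $i=2$, and in the third otherwise. The other vector is symmetric. □

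Put $E=2M+14$. For $2\le a<E$, define the *segment*

$$e(a)=(01)^a\,1\,0^{2(E-a)+1}.$$

Every segment has length $2E+2$, begins with $0101$, and ends with $000$. For a balanced vector $x$, let $d(x)$ be the following concatenation of 24 segments:

$$d(x)=\prod_{i=1}^{12}e(M+14+x_i)\,e(i+1).$$

Let $N=24(2E+2)$ be its length. As $e(a)$ contains $a+1$ ones, the number $\tau$ of ones in $d(x)$ is the same for all balanced $x$.

Call $d\in\{0,1\}^N$ *admissible* if it has exactly $\tau$ ones, avoids $0100$ and $111$, and has at most 24 occurrences of $11$. Every $d(x)$ is admissible.

Let $\ell$ be the length of $\varphi(d)$ for $|d|=N$. Let $R_1$ consist of

$$(\diamond11)^{\tau+1}\diamond\qquad\text{and}\qquad(\diamond00)^{N-\tau+1}\diamond,$$

together with $\diamond^{\ell+1}$ in case (B). Thus $k=\rho+\sharp R_1+\kappa$. Finally, put

$$w_v=\varphi(d(x(v))),\qquad T=\{w_v\mid 0\le v<n\},\qquad L_G=L(R_0\cup R_1)\cup T .$$

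A DFA for $L_G$ can be built in polynomial time.

**Lemma 9:**

(a) For $d\in\{0,1\}^N$, we have $\varphi(d)\notin L(R_0\cup R_1)$ if and only if $d$ is admissible.

(b) Let $d\in\{0,1\}^N$, and let $q$ result from $\varphi(d)$ by replacing some of the $N$ bits of $d$ by variables. Then every $w\in L(q)\setminus L(R_0\cup R_1)$ is obtained by substituting a single bit for each variable.

**Proof.** (a) The patterns of items 1, 3 and 4, and $\diamond^{\ell+1}$, do not generate $\varphi(d)$. For item 1 this uses (W3). For item 3, note that the interior of $\varphi(d)$ is a prefix of a concatenation of strings $010$ and $011$. By (W1) and (W2), avoiding the remaining patterns is exactly admissibility.

(b) In case (B), we have $|w|\le\ell=|q|$, so every variable receives one symbol. By item 1 and (W3), this symbol is a bit.

In case (A), the interior of $w$ is a bit string that begins and ends with $01$. By item 3, $010$ can only continue as $01001$, and $011$ only as $01101$. Hence $w=\varphi(d')$ for some $d'$, and $|d'|\ge N$ because $|w|\ge|q|$. Since $w\notin L(R_1)$, (W2) shows that $d'$ has at most $\tau$ ones and at most $N-\tau$ zeros. So $|w|=|q|$, and the assertion follows. □

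### 5.3 Correctness of the Reduction

**Lemma 10:** If $G$ is 3-colorable, then $L_G=L(Q)$ for some $Q\in\mathcal C$.

**Proof.** Let $U$ be a non-empty conflict-free set. Let $q_U$ have the common symbol of the strings $w_v$ ($v\in U$) where they all agree, and $\diamond$ elsewhere. This NAV pattern generates these strings. We show that $L(q_U)\subseteq L_G$.

Let $w\in L(q_U)\setminus L(R_0\cup R_1)$. By Lemma 9, $w=\varphi(d)$ for an admissible $d$ that has every bit common to the strings $d(x(v))$, $v\in U$. Cut $d$ into 24 pieces of length $2E+2$. Each begins with $0101$ and ends with $000$. Since $0100$ is excluded, each piece begins with $(01)^a1$ for some $a\ge2$. This accounts for all 24 permitted occurrences of $11$. If the piece contained further ones, the last of them would give an occurrence of $0100$. So the piece is $e(a)$.

The only $1$ at an odd position of $e(a)$ is at position $2a+1$. Therefore some $d(x(v))$ with $v\in U$ has the same segment $e(a)$ in this place, since otherwise that bit would be the constant $0$ in $q_U$. As $d$ has exactly $\tau$ ones, it follows that $d=d(x)$ for a vector $x$ as in Lemma 8(a). Hence $w\in T$.

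By (3), at most $\kappa$ conflict-free sets cover the vertices. Take their patterns $q_U$, the patterns of $R_1$, and $\rho$ patterns describing $L(R_0)$. These are at most $k$ patterns, and their union is $L_G$. □

**Lemma 11:** If $G$ is not 3-colorable, then no $Q\in\mathcal C$ satisfies $L(Q)=L_G$.

**Proof.** Suppose that $L(Q)=L_G$. We count three groups of patterns in $Q$.

*Claim 1.* At least $\kappa+m$ patterns of $Q$ generate a string of $T$.

*Proof of Claim 1.* By (3), it suffices to show that no $q\in Q$ generates both $w_u$ and $w_v$ for conflicting $u,v$. Take $i$ from Lemma 8(b). The string $00(01)^{i+1}1$ occurs exactly once in each $d(x)$, starting two positions before the segment $e(i+1)$. By (W1), $Y=\langle00(01)^{i+1}1\rangle$ occurs exactly once in $w_u$ and in $w_v$, at the same place. (It cannot touch their ends, since it begins with $0$ and ends with $1$.)

If $q$ generates both strings, Lemma 3 shows that it generates $\varphi(d(x))$ for one of the two vectors $x$ of Lemma 8(b). This string is not in $T$. By Lemma 9(a), it is not in $L(R_0\cup R_1)$. This contradicts $L(q)\subseteq L_G$. (*End of Proof of Claim 1*)

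By Lemma 1, fix a characteristic set $S_0$ of $L(R_0)$. Let $\ell_0$ be the greatest length of its strings. Both are independent of $G$.

*Claim 2.* At least $\rho$ patterns of $Q$ have length at most $\ell_0$, and their languages lie in $L(R_0)$.

*Proof of Claim 2.* For each of the finitely many patterns $q$ with $|q|\le\ell_0$ and $L(q)\not\subseteq L(R_0)$, fix a string of $L(q)\setminus L(R_0)$. We may assume that $n$ exceeds $\ell_0$ and the lengths of these strings. All strings of $L_G\setminus L(R_0)$ are longer than $n$. So none of these patterns belongs to $Q$.

Thus the patterns of $Q$ of length at most $\ell_0$ generate a subset of $L(R_0)$. They generate $S_0$, and hence all of $L(R_0)$. By the definition of $\rho$, there are at least $\rho$ of them. (*End of Proof of Claim 2*)

*Claim 3.* In case (B), $R_1\subseteq Q$.

*Proof of Claim 3.* Since $\lambda<\sigma$, some single symbol is outside $L_G$, so $\diamond\notin Q$. Hence $Q$ contains the $\lambda$ patterns of item 4. By (2), it has at most $\sigma-2$ other members.

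Let $r\in R_1$. At least $\sigma-1$ symbols do not occur in $r$. For two of them, $c$ and $c'$, the strings $r\{c\}$ and $r\{c'\}$ are generated by the same $q\in Q$. Every constant of $q$ then occurs in $r$, and $r\preceq q$ by (1).

The string $q\{a_1\}\in L_G$ has length at least two. It contains no $b_i$ and no symbol of $\Sigma'$. So it is in neither $T$ nor $L(R_0)$, and it belongs to $L(r')$ for some $r'\in R_1$. By (1), $r\preceq q\preceq r'$. The three patterns of $R_1$ are pairwise incomparable: two of them use different constants, and the third has no constant and is the longest. Hence $r=q=r'$. (*End of Proof of Claim 3*)

The three groups are disjoint, because $T$ does not meet $L(R_0\cup R_1)$ and the patterns of $R_1$ are longer than $\ell_0$. In case (A), $\sharp Q\ge(\kappa+3)+\rho=k+1$. In case (B), $\sharp Q\ge(\kappa+1)+\rho+3=k+1$. Both are impossible. □

**Lemma 12:** A characteristic set $S_G$ of $L_G$ can be computed from $G$ in polynomial time.

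**Proof.** Let $S_0$ again be a fixed characteristic set of $L(R_0)$.

In case (B), put

$$S_G=S_0\cup T\cup\{r\{c\}\mid r\in R_1,\ c\in\Sigma\}.$$

Let $Q\in\mathcal{RP}^k$ generate $S_G$. Then $L(R_0)\cup T\subseteq L(Q)$. If $\diamond\in Q$, there is nothing more to prove. Otherwise $Q$ contains the patterns of item 4 and at most $\sigma-2$ others. For each $r\in R_1$, some $q\in Q$ therefore generates $r\{c\}$ and $r\{c'\}$ for two symbols $c,c'$ absent from $r$. By (1), $r\preceq q$. So $L_G\subseteq L(Q)$.

In case (A), let $s$ be the number of states of our DFA for $L_G$, and put

$$S_G=S_0\cup\{w\in L_G\setminus L(R_0)\mid |w|<\Lambda(s)\}.$$

Every $Q\in\mathcal{RP}^k$ that generates $S_G$ generates $L(R_0)$, and so all strings of $L_G$ shorter than $\Lambda(s)$. By Lemma 1, $S_G$ is a characteristic set.

It remains to bound its size. Let $w\notin L(R_0)$. Its interior is a bit string. By item 3, it consists of at most four symbols followed by a prefix of a string $01d_1\,01d_2\cdots$. By item 2, the bits $d_1d_2\cdots$ in this prefix avoid $0100$ and $111$ and contain $11$ at most 24 times. Cutting in the middle of every $11$ gives at most 25 pieces that avoid $11$ and $0100$. Each piece has the form $1^\delta0^a(10)^b1^{\delta'}$ with $\delta,\delta'\in\{0,1\}$.

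So $w$ is determined by a bounded number of symbols and of integers at most $|w|$. Hence $S_G$ has polynomial size. Its elements can be listed in polynomial time from a DFA for $L_G\setminus L(R_0)$. □

From Lemmas 10–12, we obtain the following theorem.

**Theorem 4:** Suppose that one of the following holds:

(i) $2\le\sigma\le k-16$, and $\mathcal C$ is $\mathcal{RP}^k$ or $\mathit{NAV}\mathcal{RP}^k$;

(ii) $20\le\sigma\le2k-16$, and $\mathcal C=\mathcal{RP}^k$.

Then MINL for $\mathcal C$ is NP-hard, and $\mathcal C$ is not polynomial-time inferable unless P = NP.

**Proof.** Cases (A) and (B) together cover (i) and (ii). Given $G$, compute $S_G$. Let $Q\in\mathcal C$ be either a solution of MINL for $S_G$, or the hypothesis of a learner as in Definition 2 after reading $S_G$. The learner answers in polynomial time for every $G$, because its input begins an enumeration of $L(\diamond)$. By Lemma 12, $L_G\subseteq L(Q)$.

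Suppose that $G$ is 3-colorable. By Lemma 10, $L_G$ is described by a member of $\mathcal C$. If $Q$ solves MINL, minimality gives $L(Q)=L_G$. If $Q$ comes from the learner, continue the input to an enumeration of $L_G$. The learner never changes $Q$, so convergence gives $L(Q)=L_G$.

If $G$ is not 3-colorable, then $L(Q)\ne L_G$ by Lemma 11. Thus one equivalence test of DFAs of polynomial size decides whether $G$ is 3-colorable. □

**Corollary 1:** Assume P ≠ NP.

(i) If $2\le\sigma\le2k-51$, then $\mathcal{RP}^k$ is not polynomial-time inferable.

(ii) If $k+2\le\sigma\le2k-16$, then $\mathcal{RP}^k$ is identifiable in polynomial time and data, but is not polynomial-time inferable.

**Proof.** In (i), $\sigma\le19$ implies $k\ge\sigma+16$. In (ii), the inequalities imply $\sigma\ge20$. Apply Theorems 2 and 4. □

## 6. Regular Patterns without Adjacent Variables

Taketa et al. [7] name a polynomial-time inference algorithm for $\mathit{NAV}\mathcal{RP}^k$ as future work. As they anticipate, one follows from their compactness theorem by the refinement method of [5]. We include the argument because it shows that Theorem 4(i) is optimal for this class up to an additive constant.

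**Theorem 5:** Let $k\ge2$ and $\sigma\ge k+2$. Then MINL for $\mathit{NAV}\mathcal{RP}^k$ is solvable in polynomial time, and the class is polynomial-time inferable.

**Proof.** A *refinement* of an NAV pattern replaces one variable by $a$, $a\diamond$, $\diamond a$ or $\diamond a\diamond$, where $a\in\Sigma$. The result is again NAV. If $q\preceq p$ are different NAV patterns, then some variable of $p$ receives a pattern containing a constant. So $q\preceq p'$ for some refinement $p'$ of $p$.

Let $n$ be the greatest length in a non-empty sample $S$, and start with $P=\{\diamond\}$. As long as possible, replace some $p\in P$ by a possibly empty set of at most $k-\sharp P+1$ of its refinements, each of length at most $n$, so that $S$ is still generated. A step can be found in polynomial time.

Define the rank of a pattern as its length plus its number of constants. Refinement increases the rank. So the vector counting the members of $P$ of ranks $1,\dots,2n$ decreases lexicographically at each step. It has at most $(2n+1)^k$ values, which bounds the number of steps.

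Let $P$ be the final set, and suppose that $S\subseteq L(Q)\subseteq L(P)$ with $Q\in\mathit{NAV}\mathcal{RP}^k$. For $p\in P$, let $S_p=S\setminus L(P\setminus\{p\})$. This set is non-empty, since $p$ cannot be deleted. Let $Q_p$ be the set of members of $Q$ that generate a string of $S_p$.

By Theorem 1(ii), each $q\in Q_p$ satisfies $q\preceq p$, and this holds for no other member of $P$. So the sets $Q_p$ are non-empty and disjoint, and $\sharp Q_p\le k-\sharp P+1$. If $p\notin Q_p$, choosing a refinement of $p$ above each member of $Q_p$ would give a further step. Hence $P\subseteq Q$, and $P$ solves MINL.

The learner solves MINL for the first example and whenever its hypothesis becomes inconsistent. By Lemma 1, the examples eventually include a characteristic set of the target. From then on the hypothesis contains the target and does not change. It is minimal for a subset of the target, so it equals the target. □

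## 7. Conclusion

We have determined, up to additive constants, the alphabet size needed to learn unions of $k$ regular pattern languages efficiently from positive data. For polynomial time and data the threshold is $k+O(1)$, about half the compactness bound, and the lower bound is unconditional. For consistent and conservative inference with hypotheses in the class, the threshold is $2k+O(1)$ unless P = NP. Forbidding adjacent variables lowers the second threshold to $k+O(1)$ and leaves the first at $k+O(1)$.

The additive constants remain open. For polynomial time and data, the undecided sizes are the five values $k-3\le\sigma\le k+1$. For polynomial-time inference of $\mathcal{RP}^k$ with $k\ge35$, they are $2k-15\le\sigma\le2k-2$. The degrees of the polynomials in Theorem 2 grow with $k$, and we do not know whether this is necessary.

## References

[1] D. Angluin, "Finding Patterns Common to a Set of Strings," Journal of Computer and System Sciences, 21(1):46–62, 1980.

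[2] D. Angluin, "Inductive Inference of Formal Languages from Positive Data," Information and Control, 45(2):117–135, 1980.

[3] T. Shinohara, "Polynomial Time Inference of Pattern Languages and Its Application," in Proc. 7th IBM Symposium on Mathematical Foundations of Computer Science, pp.191–209, 1982.

[4] K. Wright, "Identification of Unions of Languages Drawn from an Identifiable Class," in Proc. COLT 1989, pp.328–333, 1989.

[5] H. Arimura, T. Shinohara and S. Otsuki, "Finding Minimal Generalizations for Unions of Pattern Languages and Its Application to Inductive Inference from Positive Data," in Proc. STACS '94, Springer LNCS 775, pp.649–660, 1994.

[6] M. Sato, Y. Mukouchi and D. Zheng, "Characteristic Sets for Unions of Regular Pattern Languages and Compactness," in Proc. ALT '98, Springer LNAI 1501, pp.220–233, 1998.

[7] N. Taketa, T. Uchida, T. Shoudai, S. Matsumoto, Y. Suzuki and T. Miyahara, "Compactness of Finite Unions of Regular Patterns and Regular Patterns without Adjacent Variables," manuscript.

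[8] C. de la Higuera, "Characteristic Sets for Polynomial Grammatical Inference," Machine Learning, 27(2):125–138, 1997.

[9] J. Uemura and M. Sato, "Compactness and Learning of Classes of Unions of Erasing Regular Pattern Languages," in Proc. ALT 2002, Springer, 2002.

[10] Y.K. Ng and T. Shinohara, "Inferring Unions of the Pattern Languages by the Most Fitting Covers," in Proc. ALT 2005, Springer, 2005.

[11] S.M. Mousawi and S. Zilles, "Positive Characteristic Sets for Relational Pattern Languages," arXiv:2511.12039, 2025.

[12] S. Miyano, A. Shinohara and T. Shinohara, "Polynomial-Time Learning of Elementary Formal Systems," New Generation Computing, 18(3):217–242, 2000.

[13] J. Karhumäki, W. Plandowski and W. Rytter, "Polynomial Size Test Sets for Context-Free Languages," Journal of Computer and System Sciences, 50(1):11–19, 1995.

[14] L. Pitt and L.G. Valiant, "Computational Limitations on Learning from Examples," Journal of the ACM, 35(4):965–984, 1988.

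[15] M.R. Garey, D.S. Johnson and L. Stockmeyer, "Some Simplified NP-Complete Graph Problems," Theoretical Computer Science, 1(3):237–267, 1976.
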